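\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem}
\usepackage[margin=28mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Xn}{\mathbf{X}_n}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{On reference priors under heavy contamination:\\ from Jeffreys' prior to Minkowski's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the reference prior of a regular parametric model whose data are contaminated in an unknown way. The criterion is the mutual information between parameter and sample under the least favourable contamination. We obtain its expansion up to $o(1)$, for every prior, both in Huber's model and under heavy contamination with small tail overlap. The maximizing prior is unique, and it undergoes a transition when the overlap is of order $n^{-1/2}$. Below this order it is Jeffreys' prior. Above it, it is a new explicit prior, given by the volume of the convex body that solves Minkowski's problem for the estimating function of the $\gamma$-divergence. This prior involves neither the contamination ratio nor the contamination distribution. In the critical window the prior is given by a maximum entropy problem. The same expansion is the exact limit on what any quasi-posterior distribution can learn about the true parameter.
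\end{abstract}

\section{Introduction}

Robust estimation assumes that the data follow a mixture $(1-\ep)f_\theta+\ep\delta$ in which the ratio $\ep$ and the distribution $\delta$ are unknown \citep{huber}. Two asymptotic descriptions are in common use. In the first, $\ep$ is small \citep{rieder}. In the second, called heavy contamination by \citet{fe}, $\ep$ may be large but the overlap $\int\delta f_\theta^\gamma$ is small. The minimum $\gamma$-divergence estimator then has a small bias. Bayesian versions of such estimators replace the likelihood by a divergence and lead to quasi-posterior distributions \citep{bhw,gb}. \citet{fam} give a recent theory of this kind under heavy contamination.

These methods need a default prior. For clean data, \citet{bernardo} proposed the prior that maximizes the information gained from the sample, and \citet{cb} proved that this is asymptotically Jeffreys' prior. \citet{gmrv} derived reference priors for quasi-posteriors. \citet{nh} pointed out that those priors depend on the unknown $\ep$ and $\delta$, and showed that the dependence approximately disappears for the $\gamma$-divergence. All of these priors are attached to a loss function. They change with the divergence and its tuning parameter, and their criterion measures how concentrated a quasi-posterior is, whether or not it is concentrated at the true parameter. The underlying question has remained open: which prior does Bernardo's principle select for the contamination model itself?

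We answer this question for regular models with a $p$-dimensional parameter. Let $\eta_n\to0$ bound the overlap $\ep\int\delta f_\theta^\gamma$, where $\gamma=0$ gives Huber's model. We show that the information guaranteed by a prior $\pi$ is
\[
p\log(1/\tau_n)+\int\pi(\theta)\log\frac{J(\theta)}{\pi(\theta)}\,\dd\theta+o(1),\qquad \tau_n\asymp n^{-1/2}+\eta_n,
\]
and we identify $J$ for every limit of $\sqrt n\,\eta_n$. If the limit is zero, $J$ gives Jeffreys' prior. If it is infinite, then
\[
J(\theta)=\tfrac12\E_\theta|\psi_\theta|\quad(p=1),\qquad J(\theta)=p^p\vol(M_\theta)^{p-1}\quad(p\ge2).
\]
Here $\psi_\theta$ is the estimating function of the $\gamma$-divergence, and $M_\theta$ is the convex body whose surface area measure is the law of $\psi_\theta/|\psi_\theta|$ weighted by $|\psi_\theta|$. No divergence enters the formulation; $\psi_\theta$ is produced by the tail condition. For categorical data in Huber's model the new prior is the uniform prior of Bayes and Laplace.

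The closest results are the clean-data expansion of \citet{cb} and the convergence of optimal priors proved by \citet{scholl}. \citet{cw} also connect default priors with robustness, but for classes of priors. Minimax rates in Huber's model are governed by pairs of indistinguishable parameters \citep{cgr}. Our constant term depends on the largest \emph{set} of parameters that are indistinguishable simultaneously. Maximin mutual information is a classical criterion for channels \citep{bbt}, and its duality with logarithmic loss is treated by \citet{gd}. The use of Minkowski's problem to solve a volume optimization follows \citet{lyz}, who applied it to Sobolev norms. To our knowledge, the expansion and the resulting priors are new.

Section \ref{sec:frame} sets up the problem and Section \ref{sec:main} contains the results. Section \ref{sec:ex} gives examples. The local estimates are proved in the Appendix.

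\section{Reference analysis for contaminated data}\label{sec:frame}

Let $P_\theta$ have density $f_\theta$ with respect to a $\sigma$-finite measure on a standard Borel space $\Omega$, and put $s_\theta=\partial\log f_\theta$. We write $Pg=\int g\,\dd P$. The empirical measure of $\Xn=(X_1,\dots,X_n)$ is $\Pn$. The $r$-neighbourhood of $C\subset\mathbb R^p$ is $C^r$, and the support function of a compact set $K$ is $h_K(y)=\max_{u\in K}u^\top y$.

\subsection{Framework of robustness}

Fix $\ep\in(0,1)$ and a weight $w_\theta(x)>0$. When the parameter is $\theta$, the observations are independent with a common distribution
\begin{equation}\label{nbhd}
G=aP_\theta+\nu,\qquad a\ge1-\ep,\qquad \nu\ge0,\qquad \nu w_\theta\le\eta_n .
\end{equation}
For $w_\theta\equiv1$ and $\eta_n\le\ep$, this is Huber's neighbourhood of radius $\eta_n$. For $w_\theta=f_\theta^\gamma$, it is the model of \citet{fe}: the contamination ratio is unknown and can be as large as $\ep$, and only the overlap is small. We allow $\ep\ge1/2$.

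\subsection{Guaranteed information}

A \emph{contamination rule} is a conditional distribution of $(a,\nu)$ given $\theta$ that is supported on \eqref{nbhd}. In Bayesian terms, it is a conditional prior for the nuisance parameter. A prior $\pi$ and a rule determine the law of $(\theta,\Xn)$, and hence the mutual information $I(\theta;\Xn)$. Since the rule is unknown, we define
\[
\mathcal I_n(\pi)=\inf_{\text{rules}}I(\theta;\Xn).
\]
Without contamination this is Bernardo's criterion. Theorem \ref{thm:quasi} will show that $\mathcal I_n(\pi)$ can be attained, up to $o(1)$, without knowing the rule.

We denote conditional differential entropy by $\Ent(U\mid R)$. If $\ell(u)\propto e^{-|u|}$ is a probability density and $\E|U|<\infty$, then
\begin{equation}\label{ent}
\Ent(U\mid R)=-\E\log\ell(U)-\KL(P_{U,R}\,\|\,\ell\otimes P_R)\in[-\infty,\infty).
\end{equation}
The Kullback--Leibler divergence is jointly lower semicontinuous for weak convergence. Hence \eqref{ent} is upper semicontinuous along weakly convergent sequences with $\E|U|^2$ bounded.

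\subsection{Assumptions and previous works}

The parameter set $\Theta\subset\mathbb R^p$ is nonempty and compact, is the closure of its interior, and has a boundary of volume zero. The model is defined on an open set $O\supset\Theta$. We assume the following throughout.

\begin{enumerate}[label=(A\arabic*)]
\item For every $x$, the function $f_\theta(x)$ is positive and continuously differentiable on $O$, and $\sup_{\theta\in O}|\partial f_\theta|$ is integrable. The map $\theta\mapsto P_\theta$ is injective on $\Theta$. The Fisher information $F(\theta)=P_\theta s_\theta s_\theta^\top$ is finite, continuous and positive definite on $O$.
\item The weights are positive, bounded and measurable, and $\theta\mapsto w_\theta$ is continuous on $\Theta$ in the supremum norm. One of two cases holds:
\begin{itemize}
\item[(H)] $w_\theta\equiv1$, and we put $c=1$;
\item[(T)] $\inf_x\sup_{\theta\in\Theta}w_\theta(x)=0$, and we put $c=1-\ep$.
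\end{itemize}
\item We have $0<\eta_n\to0$. With $d_n=\eta_n/c$ and $\tau_n=(cn)^{-1/2}+d_n$, the ratio $d_n/\tau_n$ tends to some $\rho\in[0,1]$. We put $\bar\rho=1-\rho$.
\end{enumerate}
Case (T) says that the model has a tail in which outliers can lie. The values $\rho=0$ and $\rho=1$ correspond to $\sqrt n\,\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$.

For clean data, \citet{cb} showed under their regularity conditions that
\begin{equation}\label{cb}
I(\theta;\Xn)=\frac p2\log\frac n{2\pi e}+\int\pi(\theta)\log\frac{\det F(\theta)^{1/2}}{\pi(\theta)}\,\dd\theta+o(1).
\end{equation}
The priors of \citet{gmrv} and \citet{nh} replace $F$ by the expected Hessian of a loss. We shall not use these results. We do use the following classical theorem \citep[Sections 7.2, 8.1 and 8.2]{schneider}.

\begin{thm}[Minkowski]\label{thm:mink}
Let $p\ge2$. Let $S$ be a finite Borel measure on the unit sphere that has $\int u\,S(\dd u)=0$ and is not concentrated on a great subsphere. Then $S$ is the surface area measure of a convex body $M$, which is unique up to translation. Every nonempty compact convex set $K$ satisfies
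\[
\int h_K\,\dd S\ge p\vol(M)^{1-1/p}\vol(K)^{1/p},
\]
with equality when $K$ is a dilate of $M$.
\end{thm}

\section{Main results}\label{sec:main}

We first expand $\mathcal I_n$ and find its maximizer (Theorem \ref{thm:main}). We then compute the maximizer on both sides of the transition (Theorem \ref{thm:explicit}) and relate it to quasi-posteriors (Theorem \ref{thm:quasi}).

\subsection{Reference priors under contamination}

A \emph{test vector} at $t\in\Theta$ is a measurable map $\varphi:\Omega\to\mathbb R^k$, for any $k$, that takes finitely many values, vanishes on $\{w_t<\kappa\}$ for some $\kappa>0$, and satisfies
\[
P_t\varphi=0,\qquad P_t\varphi\varphi^\top=\mathrm{Id},\qquad D:=P_t\varphi s_t^\top\ \text{ has rank }p.
\]
Put $D^+=(D^\top D)^{-1}D^\top$. Let $\mathcal B$ be the closed convex hull of $\{0\}\cup\{\varphi(x)/w_t(x):x\in\Omega\}$. This compact set describes the biases that one unit of overlap can cause in $\Pn\varphi$. For a random vector $B\in\mathcal B$ and an independent standard normal vector $N$, write
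\begin{equation}\label{Z}
Z=\bar\rho N+\rho B,\qquad U=D^+Z,\qquad R=Z-DU.
\end{equation}
Thus $U$ is an estimation error and $R$ is an observable residual. Define
\begin{equation}\label{J}
\Lambda(t,\varphi)=\sup_B\Ent(U\mid R),\qquad \Lambda(t)=\inf_\varphi\Lambda(t,\varphi),\qquad J_\rho(t)=e^{-\Lambda(t)}.
\end{equation}

\begin{thm}\label{thm:main}
The function $J_\rho$ is finite, positive and continuous on $\Theta$. Let $\pi_\rho=J_\rho/\int_\Theta J_\rho$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every prior $\pi$ on $\Theta$,
\[
\mathcal I_n(\pi)+p\log\tau_n\ \longrightarrow\ \log\int_\Theta J_\rho-\KL(\pi\,\|\,\pi_\rho)\ \in[-\infty,\infty).
\]
\item We have $\sup_\pi\mathcal I_n(\pi)=p\log(1/\tau_n)+\log\int_\Theta J_\rho+o(1)$. Every sequence of priors that attains the supremum up to $o(1)$ converges weakly to $\pi_\rho$.
\end{enumerate}
\end{thm}

The competitors in (ii) may be discrete and may depend on $n$. The proof rests on three lemmas, which are proved in the Appendix. To state them, put
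\begin{equation}\label{psi}
\psi_\theta=w_\theta\left(s_\theta-\frac{P_\theta w_\theta s_\theta}{P_\theta w_\theta}\right),\qquad
\mathcal V(\theta)=\sup\{\vol(K):P_\theta h_K(\psi_\theta)\le1\},
\end{equation}
where $K$ ranges over compact convex sets. In case (H), $\psi_\theta$ is the score. For $w_\theta=f_\theta^\gamma$ it is the estimating function of the minimum $\gamma$-divergence estimator.

\begin{lem}\label{lem:stat}
Let $\varphi$ be a test vector at $t$, let $A=\{w_t\ge\kappa\}$, and let $\lambda>\Lambda(t,\varphi)$. There is a ball $\mathcal U$ about $t$ such that, for all large $n$, every prior on $\mathcal U\cap\Theta$ and every rule satisfy
\[
\Ent(\theta\mid\Pn\varphi,\Pn A)\le p\log\tau_n+\lambda .
\]
\end{lem}

\begin{lem}\label{lem:adv}
The number $\Lambda(t)$ is finite, and it equals $\log\mathcal V(t)$ if $\rho=1$. For each $\zeta>0$ there are a ball $\mathcal U$ about $t$, a constant $L$, and for all large $n$ a rule on $\mathcal U\cap\Theta$, such that every prior on a Borel set $C\subset\mathcal U\cap\Theta$ satisfies
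\begin{equation}\label{adv}
I(\theta;\Xn)\le\log\vol(C^{L\tau_n})-p\log\tau_n-\Lambda(t)+\zeta .
\end{equation}
\end{lem}

\begin{lem}\label{lem:cons}
For each $r>0$ there is an estimator $\tilde\theta_n\in\Theta$, based on the empirical frequencies of finitely many fixed sets, such that $\Pr(|\tilde\theta_n-\theta|>r)\to0$ uniformly over $\theta\in\Theta$ and over \eqref{nbhd}.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\zeta>0$. For each $t$, choose a test vector with $\Lambda(t,\varphi)<\Lambda(t)+\zeta$. Choose an open ball $\mathcal U_t$ on which Lemma \ref{lem:adv} holds, and on which Lemma \ref{lem:stat} holds with $\lambda=\Lambda(t)+\zeta$.

\emph{Continuity.} If $t'\in\mathcal U_t\cap\Theta$, then $\mathcal U_t\cap\mathcal U_{t'}\cap\Theta$ contains a cube $C$. For the uniform prior on $C$ we have $I(\theta;\Xn)=\log\vol(C)-\Ent(\theta\mid\Xn)$. Apply Lemma \ref{lem:stat} at one of the two points and Lemma \ref{lem:adv} at the other, and let $n\to\infty$. This gives
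\begin{equation}\label{osc}
|\Lambda(t)-\Lambda(t')|\le2\zeta .
\end{equation}
Hence $\Lambda$ is continuous.

Now partition $\Theta$ into finitely many Borel cells $C_j$ of positive volume, null boundary and diameter at most $\zeta$, each contained in some $\mathcal U_{t_j}$. Such cells are obtained by intersecting $\Theta$ with a fine grid and attaching the points of null cells to adjacent cells. Let $\xi$ be the index of the cell containing $\theta$, and let $\mathrm H$ denote discrete entropy.

\emph{Upper bound.} On $C_j$ use the rule of Lemma \ref{lem:adv} at $t_j$. We have $I(\theta;\Xn)\le\mathrm H(\xi)+I(\theta;\Xn\mid\xi)$ and $\vol(C_j^{L\tau_n})\to\vol(C_j)$. By \eqref{adv} and \eqref{osc}, uniformly over all priors,
\begin{align*}
\mathcal I_n(\pi)+p\log\tau_n&\le\sum_j\pi(C_j)\log\frac{\int_{C_j}J_\rho}{\pi(C_j)}+3\zeta+o(1)\\
&=\log\int_\Theta J_\rho-\KL(\pi^\zeta\,\|\,\pi_\rho)+3\zeta+o(1),
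\end{align*}
where $\pi^\zeta=\sum_j\pi(C_j)\pi_\rho(\cdot\mid C_j)$. Let $\zeta=\zeta_n$ tend to zero so slowly that the remainder still vanishes. If priors $\pi_{(n)}$ converge weakly to $\pi$, possibly along a subsequence, then so do $\pi_{(n)}^{\zeta_n}$. Lower semicontinuity gives
\begin{equation}\label{upper}
\limsup_n\{\mathcal I_n(\pi_{(n)})+p\log\tau_n\}\le\log\int_\Theta J_\rho-\KL(\pi\,\|\,\pi_\rho).
\end{equation}

\emph{Lower bound.} Fix $\zeta$ again and suppose that $\KL(\pi\|\pi_\rho)<\infty$. Then $\pi$ has a density with finite entropy, and it gives no mass to the cell boundaries. By Lemma \ref{lem:cons} with small $r$ and Fano's inequality, $\mathrm H(\xi\mid\tilde\theta_n)\le\zeta$ for large $n$ and all rules. Let $T_n$ consist of $\tilde\theta_n$ and the statistics of Lemma \ref{lem:stat} at all the $t_j$. For large $n$ and all rules,
\begin{align}
I(\theta;T_n)&=\Ent(\theta)-\mathrm H(\xi\mid T_n)-\Ent(\theta\mid T_n,\xi)\notag\\
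&\ge\Ent(\theta)-\int\Lambda\,\dd\pi-p\log\tau_n-4\zeta\notag\\
&=\log\int_\Theta J_\rho-\KL(\pi\,\|\,\pi_\rho)-p\log\tau_n-4\zeta.\label{lower}
\end{align}
Since $I(\theta;\Xn)\ge I(\theta;T_n)$, this and \eqref{upper} prove (i).

For (ii), let $\pi_{(n)}$ attain the supremum up to $o(1)$. By (i) for $\pi_\rho$, the lower limit of $\mathcal I_n(\pi_{(n)})+p\log\tau_n$ is at least $\log\int J_\rho$. The set of priors is weakly compact, and by \eqref{upper} every limit point $\pi$ has $\KL(\pi\|\pi_\rho)=0$. Both assertions follow.
\end{proof}

A smooth change of parameter multiplies $D$ on the right by a Jacobian matrix and leaves $R$ unchanged. Therefore the measure $J_\rho(\theta)\,\dd\theta$ does not depend on the parametrization.

\subsection{Explicit forms of the priors}

\begin{thm}\label{thm:explicit}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sqrt n\,\eta_n\to0$, the reference prior is Jeffreys' prior:
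\[
J_0(\theta)=(2\pi e)^{-p/2}\det F(\theta)^{1/2}.
\]
\item If $\sqrt n\,\eta_n\to\infty$, the reference prior is proportional to
\[
J_1(\theta)=\begin{cases}\tfrac12P_\theta|\psi_\theta|,&p=1,\\[2pt] p^p\vol(M_\theta)^{p-1},&p\ge2,\end{cases}
\]
where $M_\theta$ is the convex body with surface area measure
\[
S_\theta(E)=P_\theta\big[\,|\psi_\theta|\,\mathbf 1\{\psi_\theta\ne0,\ \psi_\theta/|\psi_\theta|\in E\}\big].
\]
\end{enumerate}
\end{thm}

\begin{proof}
If $\rho=0$, then $U$ and $R$ are independent, and $\Lambda(t,\varphi)=\frac12\log\det\{2\pi e(D^\top D)^{-1}\}$. The vector $D^\top\varphi$ is the projection of $s_t$ on the span of $\varphi$, so $D^\top D\le F(t)$. By Lemma \ref{lem:approx}(a) in the Appendix, $D^\top D$ can be made arbitrarily close to $F(t)$. This proves (i).

If $\rho=1$, then $J_1=1/\mathcal V$ by Lemma \ref{lem:adv}. We have $P_\theta\psi_\theta=0$. If $u^\top\psi_\theta=0$ almost surely, then $u^\top s_\theta$ is constant, hence zero, and so $u=0$. Thus for $p\ge2$ the measure $S_\theta$ satisfies the hypotheses of Theorem \ref{thm:mink}. Since $P_\theta h_K(\psi_\theta)=\int h_K\,\dd S_\theta$, that theorem gives $\mathcal V(\theta)=p^{-p}\vol(M_\theta)^{1-p}$. For $p=1$, an interval $K$ of length $l$ has $P_\theta h_K(\psi_\theta)=lP_\theta|\psi_\theta|/2$.
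\end{proof}

In case (i), Theorem \ref{thm:main} reduces to \eqref{cb} with $cn$ observations. In case (ii), a copy of $M_\theta$ with size of order $\eta_n$ is asymptotically the largest set of parameters near $\theta$ that are all compatible with one contaminated distribution. The prior $\pi_1$ gives equal mass to these sets. It depends only on the model and the weight, and not on $\ep$, $\eta_n$ or the contamination distribution.

\subsection{Optimality among quasi-posterior distributions}

By a quasi-posterior we mean any probability density $q(\theta\mid\Xn)$ computed from the data. This includes every divergence and every learning rate. Its guaranteed gain over the prior, evaluated at the true parameter, is
\[
\mathcal G_n(q,\pi)=\inf_{\text{rules}}\E\log\frac{q(\theta\mid\Xn)}{\pi(\theta)},
\]
where an undefined expectation counts as $-\infty$.

\begin{thm}\label{thm:quasi}
If $\KL(\pi\|\pi_\rho)<\infty$, then
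\[
\sup_q\mathcal G_n(q,\pi)=p\log(1/\tau_n)+\log\int_\Theta J_\rho-\KL(\pi\,\|\,\pi_\rho)+o(1).
\]
\end{thm}

\begin{proof}
Under each rule the expected gain is at most $I(\theta;\Xn)$. The upper bound therefore follows from Theorem \ref{thm:main}.

The statistic $T_n$ in \eqref{lower} takes finitely many values, which we label $1,\dots,m$. Each rule gives a vector $k(\theta)=(\Pr(T_n=i\mid\theta))_{i\le m}$. These vectors form a bounded convex subset of $L^2(\pi;\mathbb R^m)$, whose norm closure $\mathcal K$ is weakly compact. The information $\mathrm H(\int k\,\dd\pi)-\int\mathrm H(k)\,\dd\pi$ is norm continuous, so the bound \eqref{lower} holds on all of $\mathcal K$.

Let $\mathcal R$ be the convex set of $m$-tuples $r$ of probability densities with respect to $\pi$ that are bounded away from zero and infinity. Put $\Phi(k,r)=\sum_i\int k_i\log r_i\,\dd\pi$. Then $\sup_r\Phi(k,r)$ is the information of $k$, as one sees by mixing $k_i/\int k_i\,\dd\pi$ with a small multiple of the constant density. The function $\Phi$ is affine and weakly continuous in $k$, and concave in $r$. Since $\mathcal K$ is compact and convex, the minimax theorem of \citet{fan} gives $\sup_r\min_k\Phi=\min_k\sup_r\Phi$. Take $q=r_{T_n}\pi$ for a nearly optimal $r$, and let $\zeta\to0$.
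\end{proof}

Thus $\pi_\rho$ is also the prior selected when the prior and the updating method are optimized together.

\section{Examples}\label{sec:ex}

In each example $\Theta$ is a compact subset of the open parameter space.

\begin{eg}[Categorical data, case (H)]
Let $\theta_1,\dots,\theta_p$ and $1-\sum_j\theta_j$ be the cell probabilities, and let $e_j$ be the coordinate vectors. Then
\[
P_\theta h_K(s_\theta)=\sum_jh_K(e_j)+h_K\Big(-\sum_je_j\Big).
\]
The optimal $K$ is a simplex of volume $1/p!$. Hence $J_1\equiv p!$ and the reference prior is uniform. Jeffreys' prior is Dirichlet with all parameters equal to $1/2$.
\end{eg}

\begin{eg}[The critical window for Bernoulli data, case (H)]
Let $\sqrt n\,\eta_n\to r\in[0,\infty)$, so that $\rho/\bar\rho=r$. The test vector is unique up to sign, and $R=0$. Also $U=\bar\rho\sqrt{\theta(1-\theta)}\,N+\rho B'$, where $B'$ ranges over an interval of length one. Therefore
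\[
\pi_\rho(\theta)\propto\frac1{\sqrt{\theta(1-\theta)}}\exp\left\{-\mathrm{Cap}\left(\frac r{2\sqrt{\theta(1-\theta)}}\right)\right\}.
\]
Here $\mathrm{Cap}(A)=\sup_{|Y|\le A}I(Y;Y+N)$ is the capacity of the amplitude-constrained Gaussian channel studied by \citet{smith}. This family joins Jeffreys' prior to the uniform prior.
\end{eg}

\begin{eg}[Poisson data, case (H)]
Since $\partial f_\theta(x)=f_\theta(x-1)-f_\theta(x)$ and $f_\theta$ is unimodal,
\[
J_1(\theta)=\max_xf_\theta(x)=e^{-\theta}\theta^{\lfloor\theta\rfloor}/\lfloor\theta\rfloor!\,.
\]
This function has a corner at each positive integer. The Hessian-based priors of the density power divergence and the $\gamma$-divergence are smooth, so no choice of their tuning parameters produces it.
\end{eg}

\begin{eg}[Logistic regression, case (H)]
Let the covariate $W\in\mathbb R^2$ have a known law with a finite, nonsingular second moment matrix. Outliers may affect both the covariate and the response. With $\omega$ the logistic density,
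\[
P_\theta h_K(s_\theta)=\E\,\omega(W^\top\theta)\{h_K(W)+h_K(-W)\}.
\]
So $M_\theta$ is a Minkowski average of segments orthogonal to $W$, of length $\omega(W^\top\theta)|W|$. Computing its area gives, for independent copies $W_1$ and $W_2$,
\[
J_1(\theta)=2\,\E\big[\omega(W_1^\top\theta)\,\omega(W_2^\top\theta)\,|\det(W_1,W_2)|\big].
\]
\end{eg}

\begin{eg}[Normal data, case (T)]
For $N(\mu,\sigma^2)$ and $w_\theta=f_\theta^\gamma$, the vector $\psi_{\mu,\sigma}$ has the law of $\sigma^{-1-\gamma}\psi_{0,1}$. For every $\ep<1$ we obtain
\[
\pi_0(\mu,\sigma)\propto\sigma^{-2},\qquad\pi_1(\mu,\sigma)\propto\sigma^{-2-2\gamma}.
\]
The prior of \citet{nh} is $\sigma^{-2-\gamma/(1+\gamma)}$, where $\gamma$ is the tuning parameter of the loss. In $\pi_1$ the exponent comes from the assumption on the outliers. If the overlap is measured with the scale-free weight $(f_\theta/\sup f_\theta)^\gamma$, invariance gives $\pi_\rho\propto\sigma^{-2}$ for all $\rho$.
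\end{eg}

\section{Concluding remarks}

The contamination model has its own reference prior, which can be defined and computed without choosing a divergence. Jeffreys' prior is optimal while the overlap is negligible compared with $n^{-1/2}$. When the overlap dominates, the Minkowski body of $\psi_\theta$ takes the place of the Fisher ellipsoid.

The results have some limits. We assumed a compact parameter set and $\eta_n\to0$, although the contamination ratio need not be small. For $0<\rho<1$ the prior is in general given only by the variational formula \eqref{J}. The optimal quasi-posterior in Theorem \ref{thm:quasi} comes from a minimax argument, and we have not given an algorithm for it.

\appendix
\section{Appendix}

From here on, $\delta$ denotes a small positive number.

\subsection{Fine test vectors}

\begin{lem}\label{lem:approx}
Fix $t\in\Theta$. There is a constant $C_0$ such that, for every $\delta\in(0,1)$, some test vector $\varphi$ at $t$ has the following properties.
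\begin{enumerate}[label=\textup{(\alph*)}]
\item $P_t|s_t-D^\top\varphi|^2\le\delta^2$.
\item For each $b\in\mathcal B$, the function $q_b=b^\top\varphi-\min_xb^\top\varphi(x)\ge0$ satisfies $P_tw_tq_b\le1+\delta$.
\item The matrix $D$ has a left inverse $D^-$ with $\E|D^-Z|^2\le C_0$ for every $Z$ of the form \eqref{Z}.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the subscript $t$. Since $w>0$, the simple mean-zero functions that vanish on some set $\{w<\kappa\}$ are dense in the mean-zero subspace of $L^2(P)$. So a test vector $\varphi_0$ exists. Fix it independently of $\delta$, with its matrix $D_0$ and set $\mathcal B_0$. Choose also a vector $s'$ of such functions with $P|s-s'|^2\le\delta^2$.

Take $\kappa$ so small that $\varphi_0$ and $s'$ vanish on $\{w<\kappa\}$ and $P(w<\kappa)\le\delta/4$. Divide $\{w\ge\kappa\}$ into finitely many sets on which $\varphi_0$ and $s'$ are constant and $\sup w\le(1+\delta/2)\inf w$. Call those of positive probability $A_1,A_2,\dots$, and let $A_0$ be the rest of $\Omega$. Let $\varphi$ be an orthonormal basis of the space of mean-zero functions that are constant on each $A_j$ and zero on $A_0$.

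Since $D^\top\varphi$ is the projection of $s$ on this space, (a) holds. There is a matrix $\Gamma$ with $\varphi_0=\Gamma\varphi$, except on a null set where $\varphi=0$. Then $D^-=D_0^+\Gamma$ is a left inverse of $D$, the vector $\Gamma N$ is standard normal, and $\Gamma\mathcal B\subset\mathcal B_0$. This gives (c), and shows that $D$ has rank $p$.

For (b), put $w_j=\inf_{A_j}w$. Every $b\in\mathcal B$ can be written as $\sum_{j\ge1}\beta_j\varphi(A_j)/w_j$, with $\beta_j\ge0$ and $\sum\beta_j\le1$. Define
\[
m=\frac{\sum_{j\ge1}\beta_j/w_j}{1-P(A_0)},\qquad q=m\mathbf 1_{A_0}+\sum_{j\ge1}\frac{\beta_j\mathbf 1_{A_j}}{w_jP(A_j)}.
\]
Then $Pq=m$, the function $q-m$ lies in the span of $\varphi$, and $Pq\varphi=b$. Hence $q=b^\top\varphi+m$. As $q\ge0$, we have $q_b\le q$. Finally,
\[
Pwq\le1+\frac\delta2+m\kappa P(A_0)\le1+\frac\delta2+\frac{P(A_0)}{1-P(A_0)}\le1+\delta.\qedhere
\]
\end{proof}

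\subsection{Proof of Lemma \ref{lem:stat}}

Suppose that the lemma fails. Then the inequality is violated along a subsequence of $n$, with priors whose supports shrink to $t$. All limits below are taken along it, and the error bounds are uniform in $(\theta,a,\nu)$. For large $n$ we have $w_\theta\ge\kappa/2$ on $A$, so $\nu(A)=O(\eta_n)$. In both cases of (A2), $c-\eta_n\le a\le1$.

Put $\alpha_\theta=P_\theta(A)/P_t(A)$ and $m(\theta)=P_\theta\varphi/\alpha_\theta$. The map $m$ is continuously differentiable near $t$, with $m(t)=0$ and $m'(t)=D$. With an auxiliary independent standard normal vector $N'$, define
\[
\hat a=\max\left\{\frac{\Pn A}{P_t(A)},\frac c2\right\},\qquad
T=\frac{\Pn\varphi}{\hat a}+\tau_n\bar\rho\,(1-c/\hat a)_+^{1/2}N'.
\]
The added noise will make the limiting variance independent of $a$. We have $\hat a-a\alpha_\theta=O(\tau_n)$ in $L^2$, and
\[
\Pn\varphi-\hat a\,m(\theta)=(\Pn-G)\varphi+\nu\varphi-m(\theta)(\hat a-a\alpha_\theta).
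\]
The last term is $o(\tau_n)$ in $L^2$, because $m(\theta)\to0$. The other two are $O(\tau_n)$, so $Z_n=\{T-m(\theta)\}/\tau_n$ is bounded in $L^2$.

By (A2), $\int_Aw_t\,\dd\nu\le(1+o(1))\eta_n$. Therefore $\nu\varphi/\eta_n\in(1+o(1))\mathcal B$. Along a further subsequence, the pair $(a,c\,\nu\varphi/(a\eta_n))$ converges in law to some $(a_*,B)\in[c,1]\times\mathcal B$. The covariance of $\varphi$ under $G$ is $a\,\mathrm{Id}+o(1)$, and $\varphi$ is bounded. By the central limit theorem, applied conditionally, $\sqrt{n/a}\,(\Pn-G)\varphi$ converges jointly with that pair to an independent standard normal vector $N''$. Thus
\[
Z_n\Rightarrow\bar\rho\left\{\sqrt{c/a_*}\,N''+\sqrt{1-c/a_*}\,N'\right\}+\rho B .
\]
The vector in braces is standard normal and independent of $B$, so the limit $Z$ has the form \eqref{Z}.

Fix a closed ball about $t$ on which $|m(\theta_1)-m(\theta_2)|\ge c_1|\theta_1-\theta_2|$ for some $c_1>0$. Let $\hat\theta$ be a measurable minimizer of $|T-m(\cdot)|$ on this ball, and put
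\[
U_n=(\hat\theta-\theta)/\tau_n,\qquad R_n=\{T-m(\hat\theta)\}/\tau_n .
\]
Then $|U_n|\le2|Z_n|/c_1$ and $R_n=Z_n-DU_n+o_p(1)$. With probability tending to one the minimizer is interior, and its first-order condition gives $D^\top R_n=o_p(1)$. Hence $(U_n,R_n)\Rightarrow(U,R)$, with $U_n$ bounded in $L^2$.

Both $\hat\theta$ and $R_n$ are functions of $(\Pn\varphi,\Pn A,N')$, and $N'$ is independent of $(\theta,\Xn)$. Therefore
\[
\Ent(\theta\mid\Pn\varphi,\Pn A)-p\log\tau_n=\Ent(U_n\mid\Pn\varphi,\Pn A,N')\le\Ent(U_n\mid R_n).
\]
By the upper semicontinuity of \eqref{ent}, the upper limit of the right side is at most $\Lambda(t,\varphi)<\lambda$. This is a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:adv}}

\paragraph{A reduction.} In case (H) put $c_n=1$. In case (T) put $c_n=c+\sqrt{\eta_n}$, and choose $x_n$ with $\sup_\theta w_\theta(x_n)\le\eta_n^2$. Suppose that a probability measure $G'$ satisfies
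\begin{equation}\label{red}
G'=a'P_\theta+\nu',\qquad a'=1+O(\eta_n),\qquad\nu'\ge0,\qquad\nu'w_\theta\le\lambda'd_n,
\end{equation}
uniformly, with a constant $\lambda'<1$. Let $G$ be $c_nG'$ plus a point mass $1-c_n$ at $x_n$. Then $G$ satisfies \eqref{nbhd} for large $n$. A sample from $G$ can be generated, without knowing $\theta$, from
\[
Y=(n';Y_1,\dots,Y_{n'}),
\]
where $n'\sim\mathrm{Bin}(n,c_n)$ is independent of $(\theta,G')$ and the $Y_i$ are drawn from $G'$. It is therefore enough to construct a random $G'$ satisfying \eqref{red} and to bound $I(\theta;Y)$.

\paragraph{The case $\rho<1$.} The second moment of $U$ is bounded for each $\varphi$, so $\Lambda(t)<\infty$. The choice $B=0$ gives $\Lambda(t)\ge\frac12\log\det\{2\pi e\bar\rho^2F(t)^{-1}\}$.

\emph{Step 1: the rule.} Take $\varphi$ from Lemma \ref{lem:approx}, and put $\lambda=(1+2\delta)^{-1}$. The vector $\bar\rho N+\lambda\rho B$ has the law of $\lambda(\bar\rho N+\rho B)$ plus independent Gaussian noise. Conditioning on that noise can only lower the conditional entropy. Hence we can choose $B$ so that $Z=\bar\rho N+\lambda\rho B$, with its associated $U$ and $R$, satisfies
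\begin{equation}\label{choice}
\Ent(U\mid R)\ge\Lambda(t)+p\log\lambda-\delta .
\end{equation}
For small $y\in\mathbb R^k$, define the density $g_{\theta,y}=f_\theta\{1+y^\top(\varphi-P_\theta\varphi)\}$. Draw $B$ independently of $\theta$, and let $G'$ have density
\[
g_{\theta,\lambda d_nB}=(1-\lambda d_nP_\theta q_B)f_\theta+\lambda d_nq_Bf_\theta .
\]
The functions $q_b$ are uniformly bounded. By Lemma \ref{lem:approx}(b) and continuity, $P_\theta w_\theta q_b\le1+3\delta/2$ for all $b$ and all $\theta\in\Theta$ near $t$. Thus \eqref{red} holds.

\emph{Step 2: an integrated likelihood ratio.} Let $Q_\theta$ be the law of $Y$ given $\theta$, with $B$ integrated out. It is defined for all $\theta\in O$ near $t$. For $L\ge1$, put
\[
S_{n,\theta}=\int_{|u|\le L}\frac{\dd Q_{\theta+\tau_nu}}{\dd Q_\theta}\,\dd u .
\]
Let $\bar Q$ be the uniform average of $Q_{\theta'}$ over $\theta'\in C^{L\tau_n}$. For $\theta\in C$ we have $\dd\bar Q/\dd Q_\theta\ge\tau_n^pS_{n,\theta}/\vol(C^{L\tau_n})$. Hence every prior on $C$ satisfies
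\[
I(\theta;Y)\le\sup_{\theta\in C}\KL(Q_\theta\|\bar Q)\le\log\vol(C^{L\tau_n})-p\log\tau_n-\inf_{\theta\in C}Q_\theta\log S_{n,\theta}.
\]
It remains to choose $\delta$ and $L$ so that, for every sequence $\theta_n\to t$,
\begin{equation}\label{goal}
\liminf_nQ_{\theta_n}\log S_{n,\theta_n}>\Lambda(t)-\zeta .
\end{equation}

\emph{Step 3: the limit in law.} By (A1), the map $(\theta,y)\mapsto\sqrt{g_{\theta,y}}$ is continuously differentiable in $L^2$, with score $(s_t,\varphi)$ at $(t,0)$. Such a family is locally asymptotically normal, uniformly in the base point \citep[Propositions 2.1.1 and 2.1.2]{bkrw}. If its information matrix is singular, apply that result after appending to each observation an independent $N((\theta,y),\mathrm{Id})$ vector, and then remove the explicit Gaussian factor.

We have $n'/(cn)\to1$ in probability. So under $(\theta_n,0)$ the likelihood ratios of $(\theta_n+\tau_nu,\lambda d_nb)$ converge, jointly for finitely many $(u,b)$, to
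\[
\exp\{\mathbb W(g)-\tfrac12P_tg^2\},\qquad g=(u^\top s_t+\lambda\rho\,b^\top\varphi)/\bar\rho,
\]
where $\mathbb W$ is the isonormal process on $L^2(P_t)$. Since $\sqrt n\,\tau_n$ is bounded, the Hellinger bound for product measures shows that these ratios are Lipschitz in $L^1$ as functions of $(u,b)$ on compact sets, uniformly in $n$. Their integrals over $u$ and over the law of $B$ are therefore uniformly approximated by finite sums, and they also converge jointly.

Now decompose $s_t=D^\top\varphi+(s_t-D^\top\varphi)$, and change measure to $Q_{\theta_n}$ by Le Cam's third lemma. In the limit, $\bar\rho\,\mathbb W(\varphi)$ acquires the law of $Z$, and the orthogonal part of $\mathbb W$ is unchanged. Thus under $Q_{\theta_n}$,
\[
S_{n,\theta_n}\Rightarrow S_L:=\int_{|u|\le L}\frac{p_Z(Z-Du)}{p_Z(Z)}\exp\left(u^\top\Xi-\tfrac12u^\top\Sigma u\right)\dd u .
\]
Here $p_Z$ is the density of $Z$, and $\Xi\sim N(0,\Sigma)$ is independent of $Z$. The matrix $\Sigma$ is the covariance of $(s_t-D^\top\varphi)/\bar\rho$, so $\operatorname{tr}\Sigma\le\delta^2/\bar\rho^2$.

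\emph{Step 4: expectations.} We use a small-ball argument of \citet{ih}. The Hellinger bound gives $Q_\theta|\dd Q_{\theta+\tau_nu}/\dd Q_\theta-1|\le C_1|u|$ for $|u|\le1$. Averaging over $|u|\le r$ and applying Markov's inequality, we get
\[
Q_\theta\big(S_{n,\theta}\le\tfrac12\vol\{|u|\le r\}\big)\le2C_1r\qquad(0<r\le1).
\]
So the negative parts of $\log S_{n,\theta_n}$ are uniformly integrable, and the left side of \eqref{goal} is at least $\E\log S_L$. By monotone convergence, this increases to $\E\log S_\infty$ as $L\to\infty$.

Let $p(\cdot\mid R)$ be the conditional density of $U$. Then $p_Z(Z-Du)/p_Z(Z)=p(U-u\mid R)/p(U\mid R)$. Let $U'$ be a conditionally independent copy of $U$ given $R$, independent of $\Xi$. Jensen's inequality for the probability measure $p(U-u\mid R)\,\dd u$ gives
\[
\E\log S_\infty\ge\Ent(U\mid R)-\tfrac12\E(U-U')^\top\Sigma(U-U').
\]
The vector $Z'=R+DU'$ has the law of $Z$, and $U-U'=D^-(Z-Z')$. Since $\lambda B\in\mathcal B$, Lemma \ref{lem:approx}(c) yields $\E|U-U'|^2\le4C_0$. Together with \eqref{choice},
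\[
\E\log S_\infty\ge\Lambda(t)-p\log(1+2\delta)-\delta-2C_0\delta^2/\bar\rho^2 .
\]
Taking $\delta$ small and then $L$ large proves \eqref{goal}.

\paragraph{The case $\rho=1$.} Write $\tilde g=g-P_tw_tg/P_tw_t$, so that $\psi_t=w_t\tilde s_t$. Since $P_t\psi_t=0$, the quantity $P_th_K(\psi_t)$ is unchanged by translations of $K$. No nonzero linear combination of the components of $\psi_t$ vanishes almost surely, so $\kappa_0=\min_{|u|=1}P_t(u^\top\psi_t)_+$ is positive. If $0\in K$ and $r(K)=\max_{u\in K}|u|$, then
\begin{equation}\label{radius}
P_th_K(\psi_t)\ge\kappa_0\,r(K).
\end{equation}
It follows that $0<\mathcal V(t)<\infty$.

\emph{Step 1: $\Lambda(t)\le\log\mathcal V(t)$.} Take $\varphi$ from Lemma \ref{lem:approx}. Given $R=y$, the vector $-U$ lies in the compact convex set $K=\{u:y-Du\in\mathcal B\}$. For $b\in\mathcal B$, Lemma \ref{lem:approx}(b) gives
\[
b^\top\tilde\varphi=\tilde q_b\ge-(1+\delta)/P_tw_t .
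\]
Put $b=y-Du$ and maximize over $u\in K$. This gives, pointwise on $\Omega$,
\[
h_K(D^\top\tilde\varphi)\le y^\top\tilde\varphi+(1+\delta)/P_tw_t .
\]
Multiplying by $w_t$ and integrating, we obtain $P_th_K(\psi')\le1+\delta$ for $\psi'=w_tD^\top\tilde\varphi$. As $P_t\psi'=0$, we may translate $K$ so that it contains $0$. We have $P_t|\psi_t-\psi'|\le2\delta\|w_t\|_\infty$, and $h_K$ is $r(K)$-Lipschitz. By \eqref{radius},
\[
P_th_K(\psi_t)\le1+\delta+2\delta\|w_t\|_\infty\kappa_0^{-1}P_th_K(\psi_t).
\]
Hence $\vol(K)\le(1+O(\delta))\mathcal V(t)$, uniformly in $y$. A distribution on $K$ has entropy at most $\log\vol(K)$, so $\Lambda(t,\varphi)\le\log\mathcal V(t)+O(\delta)$.

\emph{Step 2: the rule.} Choose a convex body $K\ni0$ with $P_th_K(\psi_t)<1$ and $\log\vol(K)>\log\mathcal V(t)-\zeta/2$. Put $\bar s=P_tw_ts_t/P_tw_t$. Draw $V$ uniformly from $K$, independently of $\theta$, and set
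\[
z=\theta-d_nV,\qquad f_z^*=\max_{u\in K}\,(1-d_nu^\top\bar s)f_{z+d_nu}.
\]
Let $G'$ have density $f_z^*/\int f_z^*$. By the mean value theorem, (A1) and dominated convergence,
\[
(1-d_nu^\top\bar s)f_{z+d_nu}=f_z+d_n(u^\top\tilde s_t)f_t+d_n\Delta_u,
\]
where $\int\sup_{u\in K}|\Delta_u|\to0$ as $z\to t$ and $n\to\infty$. Consequently $\int f_z^*=1+O(d_n)$, and
\[
0\le f_z^*-(1-d_nV^\top\bar s)f_\theta=d_n\{h_K(\tilde s_t)-V^\top\tilde s_t\}f_t+o(d_n)
\]
in $L^1$, uniformly in $V$, as $\theta\to t$ and $n\to\infty$. Because $P_t\psi_t=0$, the integral of this function against $w_\theta$ is $d_n\{P_th_K(\psi_t)+o(1)\}$. So \eqref{red} holds on a small ball about $t$ for all large $n$.

The measure $G'$ depends only on $z$. Put $L=r(K)$. For any prior on $C$, the variable $z$ lies in $C^{L\tau_n}$, and given $\theta$ it is uniform on a set of volume $d_n^p\vol(K)$. Hence
\[
I(\theta;Y)\le I(\theta;z)\le\log\vol(C^{L\tau_n})-p\log d_n-\log\vol(K).
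\]
As $d_n/\tau_n\to1$, this proves \eqref{adv} with $\log\mathcal V(t)$ in place of $\Lambda(t)$.

\emph{Step 3: equality.} Apply the last bound to the uniform prior on a small cube in $\Theta$ near $t$, and compare it with Lemma \ref{lem:stat}. This gives $\log\mathcal V(t)-\zeta\le\lambda$ for every $\lambda>\Lambda(t)$ and every $\zeta>0$. With Step 1, $\Lambda(t)=\log\mathcal V(t)$. \qed

\subsection{Proof of Lemma \ref{lem:cons}}

The set $\{(\theta,\theta')\in\Theta^2:|\theta-\theta'|\ge r\}$ is compact. By injectivity and continuity, there are sets $E_1,\dots,E_m$ and $\beta\in(0,1)$ with $\max_i|P_\theta(E_i)-P_{\theta'}(E_i)|\ge\beta$ on it.

By (A2), the sets $\{x:\inf_\theta w_\theta(x)\ge\kappa\}$ increase to $\Omega$ as $\kappa\downarrow0$. By Dini's theorem, one of them, say $A$, has $P_\theta(A)\ge1-\beta/8$ for all $\theta\in\Theta$. Then $|P_\theta(E_i\mid A)-P_\theta(E_i)|\le\beta/8$. Since $\nu(A)\le\eta_n/\kappa$ and $a\ge1-\ep$, we have $\Pn(E_i\mid A)-P_\theta(E_i\mid A)\to0$ in probability, uniformly.

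Let $\tilde\theta_n$ minimize $\max_i|\Pn(E_i\mid A)-P_{\theta'}(E_i)|$ over $\theta'\in\Theta$, with a fixed value if $\Pn A=0$. With probability tending to one uniformly, the criterion at the true $\theta$ is at most $\beta/4$. On that event $\max_i|P_{\tilde\theta_n}(E_i)-P_\theta(E_i)|\le\beta/2$, and hence $|\tilde\theta_n-\theta|<r$. \qed

\end{document}
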